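# Pricing a Single-Commodity Network for Heterogeneous Tax-Sensitive Users: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of taxing the edges of a congested network so that selfish users route themselves efficiently. Cole, Dodis, and Roughgarden proved that in a single-commodity network some set of taxes makes a minimum-latency routing a Nash equilibrium. Their theorem allows a continuum of different tradeoffs between time and money, provided that sensitivity to taxes is bounded away from zero.

The standard proofs first treat finitely many types of users, by Brouwer's theorem or by linear programming duality, and then approximate a general population. We give a one-page proof of the full theorem that uses neither tool and no approximation. It has two steps.

- An explicit function of the taxes attains its maximum, because shifting the taxes by shortest-path distances and then capping them never lowers it.
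- At a maximum, users can break ties so that no edge carries more traffic than in the optimal routing. Otherwise, taxing the excess would raise the function.

## 1 Introduction

**Taxes and Heterogeneous Users.** One unit of traffic, made up of infinitesimal users, travels from a source to a sink. The delay on each edge depends on its load, and users who pick their own routes generally fail to minimize the total delay. A planner may charge a tax on each edge, the same for everyone. User $a$ then minimizes delay plus $\alpha(a)$ times the tax paid. Since $\alpha$ can take infinitely many values, finitely many prices must steer infinitely many kinds of user. The central theorem of Cole, Dodis, and Roughgarden [3, Theorem 3.7] says that they can, whenever $\alpha$ is bounded away from zero.

**Our Results.** We reprove that theorem under exactly its original hypotheses (Theorem 3.3). The network has one source and one sink and may contain cycles. Latency functions need only be nonnegative, continuous, and nondecreasing. The function $\alpha$ is bounded away from zero, but may be discontinuous or unbounded.

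The only theorems of analysis we use are the extreme and intermediate value theorems and bounded convergence. We need no prior fact about Nash flows, not even that they exist. The proof also shows that no tax need exceed the largest path latency at the optimum divided by the least value of $\alpha$.

**Related Work.** The proof in [3] applies Brouwer's theorem to a map that raises taxes on overloaded edges. It relies on the existence, uniqueness, and continuity of Nash flows in restricted instances, and on a cut argument that excludes bad fixed points. Three reductions, two of them limiting arguments, then remove the restrictions. Fleischer [5] simplified the analysis and showed that taxes linear in the largest path latency suffice, so a bound of our form is not new.

The simplest approach we know of is due to Yang and Huang [11], Fleischer, Jain, and Mahdian [6], and Karakostas and Kolliopoulos [9]. For finitely many types, they freeze latencies at the optimum, treat the optimal loads as capacities, and read the taxes off the dual of a linear program. Harks and Schwarz [7] place this method in a general finite-dimensional framework. To reach a general $\alpha$, the authors of [6] add a bound on the taxes that is independent of the number of types, and pass to a limit of discretized populations. Marcotte and Zhu [10] treat a continuously distributed value of time through a finite-dimensional reformulation. (We describe [5, 6, 9, 10, 11] from memory and from later accounts.)

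For finitely many types, and with strong duality granted, the linear programming proof is about as short as ours. It also covers several commodities, which ours does not. Our saving concerns the theorem as stated in [3]: one elementary argument replaces both the appeal to duality and the passage from finite to general populations.

The ingredients are borrowed, and our contribution is to combine them in this way. Freezing the latencies comes from [6, 9, 11]. Our function is the Lagrangian dual objective of their program, with an integral in place of a sum. Jalota et al. [8] use its finite version to adjust tolls online, and such functions are familiar in auctions [2] and optimal transport [1]. The shift of taxes is the reduced-cost transformation of network optimization [4]; a similar shift appears in the proof of Theorem 5.4 of [3]. Our tie-breaking step adapts the textbook nearest-point proof of the separating hyperplane theorem, followed by an envelope computation.

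**Organization.** Section 2 recalls the model. Section 3 contains the entire proof.

## 2 Preliminaries

**Networks and Flows.** We use the model of [3]. Let $G=(V,E)$ be a finite directed graph with source $s$ and sink $t$, and let $\mathcal P\neq\emptyset$ be its set of simple $s$-$t$ paths. Vertices unreachable from $s$ play no role, and we discard them.

The *agents* are the points of $[0,1]$, with Lebesgue measure $\lambda$. A *flow* is a measurable map $f:[0,1]\to\mathcal P$. Its *load* $f_e$ on edge $e$ is the measure of the set of agents whose path contains $e$. For $\sigma\in\mathbb R^E$, write $\sigma_P=\sum_{e\in P}\sigma_e$ and $\sigma\cdot f=\sum_e\sigma_ef_e$. Exchanging the sum and the integral gives

$$\int_0^1\sigma_{f(a)}\,da=\sigma\cdot f. \tag{1}$$

A measurable set $A$ of agents can be cut into finitely many pieces of any prescribed measures summing to $\lambda(A)$, because $z\mapsto\lambda(A\cap[0,z])$ is continuous.

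Each edge has a nonnegative, continuous, nondecreasing *latency function* $\ell_e$. Put $\ell_P(f)=\sum_{e\in P}\ell_e(f_e)$ and $L(f)=\sum_ef_e\ell_e(f_e)$. A flow minimizing $L$ is *minimum-latency*. One exists because the possible load vectors form a polytope.

**Nash Equilibria.** An *instance* $(G,\ell,\alpha)$ also specifies a nondecreasing function $\alpha:[0,1]\to[0,\infty]$ that is finite on $[0,1)$. *Taxes* are vectors $\tau\in[0,\infty)^E$.

**Definition 2.1** A flow $f$ is a *Nash flow* for taxes $\tau$ if, for every agent $a$, the path $f(a)$ minimizes $\ell_P(f)+\alpha(a)\tau_P$ over $P\in\mathcal P$. Taxes are *optimal* if one of their Nash flows is minimum-latency.

## 3 Existence of Optimal Taxes

Fix an instance with $\alpha(0)>0$ and a minimum-latency flow $\hat f$, and set

$$T=\max_{P\in\mathcal P}\ell_P(\hat f)/\alpha(0).$$

### 3.1 Maximizing a Potential

We freeze the latencies at $\hat f$ and measure them in money. The *price* of path $P$ to agent $a$ under taxes $\tau$ is $\ell_P(\hat f)/\alpha(a)+\tau_P$, where $1/\infty=0$. Let $m_a(\tau)$ be the least price, and call the paths attaining it the *favorites* of $a$. A flow is a *best response* to $\tau$ if it sends every agent along one of its favorites. Define the *potential*

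$$\Phi(\tau)=\int_0^1m_a(\tau)\,da-\tau\cdot\hat f.$$

The integrand is bounded and measurable in $a$. Since $|m_a(\tau)-m_a(\tau')|\le\sum_e|\tau_e-\tau'_e|$, the potential is continuous.

**Proposition 3.1** *The potential $\Phi$ attains its maximum over $[0,\infty)^E$ at a point of $[0,T]^E$.*

*Proof.* By compactness, it is enough to move arbitrary taxes $\tau$ into $[0,T]^E$ without lowering $\Phi$.

First shift them. Let $d(v)$ be the least total tax on a path from $s$ to $v$, and replace the tax on each edge $e=(v,w)$ by $\tau_e+d(v)-d(w)\ge0$. The tax on every $s$-$t$ path falls by exactly $d(t)$. So does every $m_a$, and by (1) so does $\tau\cdot\hat f$. Hence $\Phi$ is unchanged. Some $s$-$t$ path is now untaxed, so $m_a\le T$ for all $a$.

Next lower to $T$ every edge tax that exceeds $T$. A path containing such an edge still has price at least $T$, and other paths keep their prices. Thus no $m_a$ falls, while $\tau\cdot\hat f$ does not rise. ∎

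The key lemma says that a maximizer keeps the traffic within the loads of $\hat f$.

**Lemma 3.2** *If $\tau$ maximizes $\Phi$ over $[0,\infty)^E$, then some best response $f$ to $\tau$ satisfies $f_e\le\hat f_e$ for every edge $e$.*

We prove it in Subsection 3.2, after deducing the theorem.

**Theorem 3.3** ([3, Theorem 3.7]) *Every single-commodity instance $(G,\ell,\alpha)$ with $\alpha(0)>0$ has optimal taxes. They can be chosen in $[0,T]^E$.*

*Proof.* Take $\tau$ from Proposition 3.1 and $f$ from Lemma 3.2. On every edge,

$$f_e\ell_e(f_e)\le f_e\ell_e(\hat f_e)\le\hat f_e\ell_e(\hat f_e).$$

Since $\hat f$ is minimum-latency, so is $f$, and all these inequalities are equalities. If $f_e<\hat f_e$, the second equality forces $\ell_e(\hat f_e)=0$, and then $\ell_e(f_e)=0$ too. So $f$ and $\hat f$ give every edge the same latency.

When $\alpha(a)$ is finite, $\ell_P(f)+\alpha(a)\tau_P$ is therefore $\alpha(a)$ times the price of $P$, and the favorite $f(a)$ minimizes it. If $\alpha(1)=\infty$, move the single agent $1$ to a path minimizing its cost in Definition 2.1; this changes no load. Now $f$ is a minimum-latency Nash flow for $\tau$. ∎

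### 3.2 Breaking Ties

The idea behind Lemma 3.2 is that raising each tax in proportion to the overload on its edge should increase $\Phi$. The obstacle is that indifferent agents might dodge the increase by switching favorites. We prevent this by breaking ties so as to minimize the squared overload.

*Proof of Lemma 3.2.* Group the agents by their sets of favorites under $\tau$. There are finitely many groups, and each is measurable. A best response divides the measure of each group among that group's favorites, and every such division is possible. The load vectors of best responses thus form a compact convex set, namely a linear image of a product of simplices.

Choose a best response $f$ minimizing $\sum_e\max\{f_e-\hat f_e,0\}^2$, and let

$$\sigma_e=\max\{f_e-\hat f_e,0\}.$$

We must show that $\sigma=0$. Let $h$ be a best response in which each group takes, among its favorites, a path $P$ with least $\sigma_P$. Moving the loads from $f$ toward $h$ changes the minimized sum at initial rate $2(\sigma\cdot h-\sigma\cdot f)$. Hence

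$$\sigma\cdot h\ge\sigma\cdot f. \tag{2}$$

Now raise the taxes to $\tau+\varepsilon\sigma$. For each fixed agent $a$, the path $h(a)$ remains a favorite for all small enough $\varepsilon>0$. Indeed, it starts strictly cheaper than each of the finitely many non-favorites, and its price rises no faster than that of any favorite. Therefore

$$\frac{m_a(\tau+\varepsilon\sigma)-m_a(\tau)}{\varepsilon}\longrightarrow\sigma_{h(a)}\qquad\text{as }\varepsilon\downarrow0.$$

These quotients all lie in $[0,\sum_e\sigma_e]$. By the maximality of $\tau$, bounded convergence, (1), and (2),

$$0\ \ge\ \lim_{\varepsilon\downarrow0}\frac{\Phi(\tau+\varepsilon\sigma)-\Phi(\tau)}{\varepsilon}\ =\ \sigma\cdot h-\sigma\cdot\hat f\ \ge\ \sigma\cdot f-\sigma\cdot\hat f\ =\ \sum_e\sigma_e^2.$$

So $\sigma=0$. ∎

**Remark 3.4** Proposition 3.1 and Lemma 3.2 do not use the optimality of $\hat f$. Suppose instead that $\hat f$ is any flow whose loaded edges form an acyclic graph. Then $(\hat f_e-f_e)_{e\in E}$ is a nonnegative circulation on that graph, so it vanishes. Thus, when $\alpha(0)>0$, the loads of every acyclic flow are those of a Nash flow for suitable taxes. This gives Corollary A.4 of [3] without its assumptions of finitely many types and uniformly strictly increasing latencies.

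## References

[1] F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica* 20, 1998.

[2] L. M. Ausubel. An efficient dynamic auction for heterogeneous commodities. *American Economic Review* 96, 2006.

[3] R. Cole, Y. Dodis, and T. Roughgarden. Pricing network edges for heterogeneous selfish users. *Proc. STOC*, 2003. Statement numbers refer to the preprint version.

[4] J. Edmonds and R. M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM* 19, 1972.

[5] L. Fleischer. Linear tolls suffice: New bounds and algorithms for tolls in single source networks. *Theoretical Computer Science* 348, 2005.

[6] L. Fleischer, K. Jain, and M. Mahdian. Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games. *Proc. FOCS*, 2004.

[7] T. Harks and J. Schwarz. A unified framework for pricing in nonconvex resource allocation games. *SIAM Journal on Optimization* 33, 2023.

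[8] D. Jalota, K. Gopalakrishnan, N. Azizan, R. Johari, and M. Pavone. Online learning for traffic routing under unknown preferences. arXiv:2203.17150, 2022.

[9] G. Karakostas and S. G. Kolliopoulos. Edge pricing of multicommodity networks for heterogeneous selfish users. *Proc. FOCS*, 2004.

[10] P. Marcotte and D. L. Zhu. Existence and computation of optimal tolls in multiclass network equilibrium problems. *Operations Research Letters* 37, 2009.

[11] H. Yang and H.-J. Huang. The multi-class, multi-criteria traffic network equilibrium and systems optimum problem. *Transportation Research Part B* 38, 2004.
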